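# On the Convergence of Bard–Schweitzer Mean Value Analysis with Marginal Constraint and Throughput Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Bard–Schweitzer algorithm, which since 1979 has been the standard approximation for closed multiclass queueing networks. For several classes and finite populations, it has been an open problem whether its equations have a unique solution and whether its iteration converges. We answer both questions affirmatively. We read the algorithm as a semi-relaxed scaling of a transport matrix and, like Fukunaga and Kasai, bound the matrix itself rather than an objective. With $N$ customers, every iteration multiplies the KL divergence from the solution by at most $1-1/N$. Hence $\mathcal O(N\log(N/\epsilon))$ iterations give relative accuracy $\epsilon$ in every entry, whatever the service demands. We then bound a *marginal constraint gap* and use it to bound the *throughput gap* to the exact network. With $M$ single-server queues and $K$ classes, the logarithmic throughput error of a class of $N_k$ customers is at most $\sqrt{\min\{2M,4K\}/N_k}$. Examples show that the iteration bound is optimal up to a logarithmic factor, and the throughput gap bound up to a constant.

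## 1 Introduction

Closed product-form queueing networks [1] are a basic model of computer, communication and manufacturing systems. Mean value analysis (MVA) [2] computes their throughputs and queue lengths exactly, but its cost grows exponentially with the number of customer classes. Bard [3] and Schweitzer [4] replaced the MVA recursion by a small system of nonlinear equations, solved by repeated substitution. The resulting algorithm is textbook material [5] and is the starting point of refinements such as Linearizer [6].

Its theory has remained incomplete. Eager and Sevcik [7] analyzed networks with one class. The closest work is that of Pattipati, Kostreva and Teele [8]. They proved uniqueness and convergence for a broad family of single-class networks. For several classes they proved that a solution exists, and that the throughputs are unique in the limit where all populations tend to infinity. Speed and accuracy have also been studied through examples and experiments [9, 10]. To our knowledge, uniqueness and convergence for general multiclass networks with finite populations have remained open.

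Our approach has a parallel in optimal transport. Fukunaga and Kasai [12] analyze the Semi-Relaxed Sinkhorn (SR–Sinkhorn) algorithm, which enforces one marginal of a matrix exactly and updates the other with damping. Their strategy is to bound the entrywise ratio of the iterate to the fixed point, and to derive the other guarantees from this ratio and from a bound on the relaxed marginal. The matrix of queue lengths has the same structure: its class marginal is fixed, and its station marginal is free. Schweitzer's equations come with no known objective function, so a strategy that works on the matrix suits them.

**Our contributions.**

- **(i) uniqueness and convergence analysis based on the transport matrix:** The results of [7, 8] need one class or infinite populations. We prove uniqueness and global geometric convergence for any number of classes, any populations and any demands. The result covers simultaneous and class-by-class updates, and a family of load-dependent stations that includes a multiserver approximation.

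- **(ii) analysis of the marginal constraint gap:** An open single-server queue with utilization $U$ has mean length $U/(1-U)$. Whitt [18] studied approximations of closed networks by such open models. We show that both the Bard–Schweitzer solution and the exact solution violate this relation in one direction only. The total violation, suitably measured, is at most the number of classes.

- **(iii) analysis of the throughput gap:** For large populations, the throughputs are known to be governed by a convex program [8, 11]. We know of no a priori error bound for the multiclass algorithm at finite populations. Using (ii), we give one that does not depend on the demands.

**Section 2** gives the background and **Section 3** the algorithm. **Section 4** contains the main results, and **Section 5** tests their sharpness. The lemmas and the corollary are proved in the supplementary material.

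## 2 Preliminaries

Logarithms are natural. For $r,a,b>0$, put
$$\varphi(r)=r-1-\log r,\qquad \mathrm{kl}(a,b)=a\log\frac ab-a+b=a\,\varphi(b/a).$$
We set $\mathrm{kl}(0,b)=b$ for $b\ge0$, and $\mathrm{kl}(a,0)=\infty$ for $a>0$. The function $\varphi$ decreases on $(0,1]$, increases on $[1,\infty)$ and vanishes at $1$. For weights $\theta_l\in[0,1]$, the log-sum inequality gives
$$\mathrm{kl}\Big(\sum_l\theta_la_l,\sum_l\theta_lb_l\Big)\le\sum_l\mathrm{kl}(a_l,b_l).\tag{1}$$
For nonnegative matrices, $\mathrm{KL}(\mathbf S,\mathbf T)=\sum_{i,k}\mathrm{kl}(S_{ik},T_{ik})$. If they have the same support, $\|\log(\mathbf T/\mathbf S)\|_\infty$ is the maximum of $|\log(T_{ik}/S_{ik})|$ over that support.

### 2.1 Closed queueing networks

There are $K$ classes, with positive integer populations $\mathbf N=(N_1,\dots,N_K)$ and total $N\ge2$. Station $0$ is a delay station, and stations $1,\dots,M$ are single-server queues. Class $k$ has service demand $D_{ik}\ge0$ at station $i$, and has positive demand at some queue.

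A state is a nonnegative integer matrix $(n_{ik})$ with column sums $N_k$. Writing $n_i=\sum_kn_{ik}$, its stationary probability is proportional to
$$\prod_{i=1}^Mn_i!\ \prod_{i=0}^M\prod_{k=1}^K\frac{D_{ik}^{n_{ik}}}{n_{ik}!}.\tag{2}$$
Let $G(\mathbf N)$ be the sum of these weights. The exact throughputs, queue lengths and utilizations are
$$X_k^\circ=\frac{G(\mathbf N-\mathbf e_k)}{G(\mathbf N)},\qquad Q_i^\circ=\mathbb E\,n_i,\qquad U_i^\circ=\sum_kD_{ik}X^\circ_k .$$
By (2), $\mathbb E\,n_{0k}=D_{0k}X^\circ_k$. Thus $(X,Q)=(X^\circ,Q^\circ)$ satisfies
$$\sum_kD_{0k}X_k+\sum_{i\ge1}Q_i=N.\tag{3}$$

### 2.2 Exact and approximate mean value analysis

Exact MVA [2] uses the identity $\mathbb E\,n_{ik}=X^\circ_kD_{ik}\big(1+Q_i^\circ(\mathbf N-\mathbf e_k)\big)$ for $i\ge1$. The last queue length refers to the network with one class-$k$ customer removed, so the recursion visits $\prod_k(N_k+1)$ populations. Bard's variant ignores the removal. Schweitzer's estimate, which defines the Bard–Schweitzer algorithm, multiplies the class-$k$ part of the queue by $(N_k-1)/N_k$.

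### 2.3 Semi-relaxed transport and SR–Sinkhorn

With $\mathrm H(\mathbf T)=-\sum_{i,k}T_{ik}(\log T_{ik}-1)$, the entropic semi-relaxed transport problem is
$$\min_{\mathbf T\ge0,\ \mathbf T^{\top}\mathbf 1=\mathbf b}\ \langle\mathbf C,\mathbf T\rangle+\tau\,\mathrm{KL}(\mathbf T\mathbf 1,\mathbf a)-\eta\,\mathrm H(\mathbf T).\tag{4}$$
SR–Sinkhorn alternates an exact column normalization with a row update damped by $\tau/(\tau+\eta)$. The damping gives geometric convergence of the dual variables [13, 14, 15]. In [12] this is turned into a bound on $\|\log(\mathbf T^{(t)}/\mathbf T^*)\|_\infty$, and then into bounds on the marginal constraint gap and on the distance to the unrelaxed problem. We follow the same order.

## 3 Bard–Schweitzer algorithm

Let $\mathcal T$ be the set of nonnegative matrices with rows $0,\dots,M$ and column sums $N_1,\dots,N_K$. The entry $T_{ik}$ estimates $\mathbb E\,n_{ik}$. For $\mathbf T\in\mathcal T$, define
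$$A_{ik}(\mathbf T)=1+\sum_{l\ne k}T_{il}+\Big(1-\frac1{N_k}\Big)T_{ik}\in[1,N],\tag{5}$$
$$X_k(\mathbf T)=\frac{N_k}{\sum_{i\ge0}D_{ik}f_i(A_{ik}(\mathbf T))},\qquad F(\mathbf T)_{ik}=X_k(\mathbf T)\,D_{ik}\,f_i(A_{ik}(\mathbf T)).\tag{6}$$
Here $f_0\equiv1$. The *standard* case, which corresponds to Section 2.1, is $f_i(a)=a$ for all $i\ge1$. For the convergence analysis we allow any $f_i:[1,N]\to(0,\infty)$ such that
$$f_i(a)\text{ is nondecreasing and }f_i(a)/a\text{ is nonincreasing}.\tag{7}$$
For example, $f_i(a)=\max\{1,a/c\}$ models $c$ servers in the manner of queue-dependent approximations [20].

The algorithm starts from any $\mathbf T^{(0)}\in\mathcal T$ and uses one of two schedules.

- **Simultaneous:** $\mathbf T^{(t+1)}=F(\mathbf T^{(t)})$.
- **Cyclic:** for $k=1,\dots,K$ in turn, column $k$ of the current matrix $\mathbf T$ is replaced by column $k$ of $F(\mathbf T)$. One sweep is one iteration.

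Either iteration takes $\mathcal O(MK)$ arithmetic operations and evaluations of the $f_i$. We write $X^{(t)}_k$ for the throughput used to produce column $k$ of $\mathbf T^{(t)}$.

Condition (7) makes $f_i$ continuous. Thus $F$ maps $\mathcal T$ continuously into itself, and Brouwer's theorem gives a fixed point $\mathbf T^*$ (cf. [8]). Every image of $F$ has the same support as $(D_{ik})$. We write
$$A^*_{ik}=A_{ik}(\mathbf T^*),\quad X_k^*=X_k(\mathbf T^*),\quad Q_i^*=\sum_kT_{ik}^*,\quad U_i^*=\sum_kD_{ik}X_k^*.$$

The link with (4) is clearest for Bard's variant, $T_{ik}=X_kD_{ik}(1+Q_i)$. These are the stationarity equations of (4) with $\mathbf b=\mathbf N$, $\eta=1$ and $C_{ik}=-\log D_{ik}$, when the row penalty is replaced by $\sum_{i\ge1}\big(Q_i-(1+Q_i)\log(1+Q_i)\big)$. Schweitzer's correction breaks this gradient form. For $k\ne l$, the derivatives $\partial\log A_{ik}/\partial T_{il}=1/A_{ik}$ and $\partial\log A_{il}/\partial T_{ik}=1/A_{il}$ are in general different.

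## 4 Main results

**Section 4.1** proves uniqueness and convergence under (7). **Sections 4.2** and **4.3** compare the fixed point with the exact network in the standard case.

**Definition 4.1** (marginal constraint gap and throughput gap). The *marginal constraint gap* of a queue with utilization $U_i$ and length $Q_i$ is
$$g_i=1-(1-U_i)(1+Q_i)=U_i(1+Q_i)-Q_i .$$
It vanishes exactly when $Q_i=U_i/(1-U_i)$. The *throughput gap* is
$$\Gamma=\sum_kN_k\frac{(X_k^*-X_k^\circ)^2}{X_k^*X_k^\circ}.$$

**Definition 4.2** ($\epsilon$-approximation). Iterate $t$ is an *$\epsilon$-approximation* if $\|\log(\mathbf T^{(t)}/\mathbf T^*)\|_\infty\le\epsilon$ and $|\log(X_k^{(t)}/X_k^*)|\le\epsilon$ for every $k$.

### 4.1 Convergence analysis based on the transport matrix

**Theorem 4.3** (uniqueness and geometric convergence). *Under (7), $F$ has exactly one fixed point $\mathbf T^*$ in $\mathcal T$. Put*
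$$\rho=\Big(1-\frac1N\Big)\max_{i\ge1}\sum_k\frac{T^*_{ik}}{A^*_{ik}}.$$
*Then $\rho\le1-1/N$, and every $\mathbf T\in\mathcal T$ satisfies*
$$\mathrm{KL}(\mathbf T^*,F(\mathbf T))\le\rho\,\mathrm{KL}(\mathbf T^*,\mathbf T).\tag{8}$$
*Under the cyclic schedule, for $t\ge1$,*
$$\mathrm{KL}(\mathbf T^*,\mathbf T^{(t)})\le\frac{\rho^{t-1}}{1-\rho}\,\mathrm{KL}(\mathbf T^*,\mathbf T^{(1)}).\tag{9}$$

In the standard case, $\rho=(1-1/N)\max_{i\ge1}U_i^*$. The theorem gives the following complexity bound.

**Corollary 4.4** (stopping iteration bound and total complexity). *Let $0<\epsilon\le1$. Under either schedule and from any start, iterate $t$ is an $\epsilon$-approximation whenever*
$$t\ge2+\frac3{1-\rho}\log\frac{4N}\epsilon .$$
*Since $1/(1-\rho)\le N$, the total complexity is $\mathcal O(MKN\log(N/\epsilon))$.*

The proof of the theorem uses three lemmas, proved in Supplement A. The first concerns the marginal that is enforced exactly.

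**Lemma 4.5.** *For $\mathbf T\in\mathcal T$, put $s_{ik}=f_i(A_{ik}(\mathbf T))/f_i(A^*_{ik})$ and $\sigma_k=N_k^{-1}\sum_{i\ge0}T_{ik}^*s_{ik}$. Then*
$$X_k(\mathbf T)=\frac{X_k^*}{\sigma_k},\qquad F(\mathbf T)_{ik}=T^*_{ik}\frac{s_{ik}}{\sigma_k},\qquad \sum_{i\ge0}\mathrm{kl}(T^*_{ik},F(\mathbf T)_{ik})\le\sum_{i\ge1}T^*_{ik}\,\varphi(s_{ik}).$$
*Moreover, $s_{ik}$ lies between $1$ and $A_{ik}(\mathbf T)/A_{ik}^*$.*

The second produces the damping factor of SR–Sinkhorn.

**Lemma 4.6.** *For $\tau,\eta>0$ and $a,b\in[0,\tau]$,*
$$\mathrm{kl}(\eta+a,\eta+b)\le\frac\tau{\tau+\eta}\,\mathrm{kl}(a,b).$$

The third limits how much error a station can pass on to the classes.

**Lemma 4.7.** *Every fixed point satisfies $\sum_kT^*_{ik}/A^*_{ik}\le1$ for all $i\ge1$.*

*Proof of Theorem 4.3.* Let $\mathbf T^*$ be any fixed point, and write $e_{il}(\mathbf T)=\mathrm{kl}(T^*_{il},T_{il})$. By (5), $A_{ik}-1$ lies in $[0,N-1]$ and is a combination of the entries of row $i$ with weights in $[0,1]$. Apply Lemma 4.6 with $\tau=N-1$ and $\eta=1$, and then (1). This gives
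$$A^*_{ik}\,\varphi\Big(\frac{A_{ik}(\mathbf T)}{A_{ik}^*}\Big)=\mathrm{kl}(A^*_{ik},A_{ik}(\mathbf T))\le\Big(1-\frac1N\Big)\sum_le_{il}(\mathbf T).\tag{10}$$

Put $c_{ik}=(1-1/N)T^*_{ik}/A^*_{ik}$ for $i\ge1$, and $c_{0k}=0$. By Lemma 4.7,
$$\sum_kc_{ik}\le\rho\le1-1/N.$$
We may assume $\mathrm{KL}(\mathbf T^*,\mathbf T)<\infty$. The last statement of Lemma 4.5 gives $\varphi(s_{ik})\le\varphi(A_{ik}(\mathbf T)/A^*_{ik})$. Combining that lemma with (10), we obtain, for each class $k$,
$$\sum_ie_{ik}(F(\mathbf T))\le\sum_ic_{ik}\sum_le_{il}(\mathbf T).\tag{11}$$
Summing over $k$ proves (8).

Any other fixed point $\mathbf T'$ has the same support as $\mathbf T^*$, so $\mathrm{KL}(\mathbf T^*,\mathbf T')$ is finite. By (8) it is zero. Hence $\mathbf T'=\mathbf T^*$.

Now consider the cyclic schedule with $t\ge1$. Let $e_{il}$ and $e^+_{il}$ be the values at $\mathbf T^{(t)}$ and $\mathbf T^{(t+1)}$, all of which are finite. Applying (11) to the matrix that is current when column $k$ is replaced gives
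$$\sum_ie^+_{ik}\le\sum_ic_{ik}\Big(\sum_{l<k}e^+_{il}+\sum_{l\ge k}e_{il}\Big).$$
Put $\omega_{il}=1-\sum_{k>l}c_{ik}\in[1-\rho,1]$. Summing over $k$ and moving the $e^+$ terms to the left, we get
$$\sum_{i,l}\omega_{il}e^+_{il}\le\sum_{i,l}\Big(\sum_{k\le l}c_{ik}\Big)e_{il}\le\rho\sum_{i,l}\omega_{il}e_{il}.$$
The last step holds because $\sum_{k\le l}c_{ik}\le\rho-\sum_{k>l}c_{ik}\le\rho\,\omega_{il}$. Iterating, and using the range of $\omega_{il}$, proves (9). ∎

**Remark.** As in [12], the proof compares the iterate directly with the fixed point and takes its rate from the relaxed marginal. The maximum norm used there does not carry over, because division by $\sigma_k$ can enlarge it. We therefore contract the KL divergence and recover the maximum norm in Corollary 4.4. Measuring progress by the KL divergence from a limit point is classical for EM-type iterations that have an objective [16, 17]. Here Lemma 4.7 takes the place of the objective. In the standard case it says that no utilization exceeds one.

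### 4.2 Analysis of the marginal constraint gap

From now on we consider the standard case. For $\mathbf w\in\mathbb R_+^M$, put
$$L_k(\mathbf w)=D_{0k}+\sum_{i\ge1}D_{ik}w_i .$$

**Theorem 4.8** (bounds on the marginal constraint gap). *Let $(X,Q,U)$ be either $(X^*,Q^*,U^*)$ or $(X^\circ,Q^\circ,U^\circ)$. Then every class $k$ satisfies*
$$N_k\le X_kL_k(\mathbf 1+\mathbf Q)\le N_k+1,\tag{12}$$
*and the gaps satisfy*
$$0\le g_i\le1\quad(i\ge1),\qquad\sum_{i\ge1}g_i\le K.\tag{13}$$

For the exact network we need two lemmas, both proved in Supplement C. The first is a form of the integral representation of McKenna and Mitra [19]. The second is a classical type of moment inequality [22].

**Lemma 4.9.** *Let $\mathbf W$ have density proportional to $e^{-\sum_iw_i}\prod_kL_k(\mathbf w)^{N_k}$ on $\mathbb R_+^M$. The density $h_i$ of $W_i$ is continuous on $[0,\infty)$, and*
$$X_k^\circ=N_k\,\mathbb E\frac1{L_k(\mathbf W)},\qquad1+Q_i^\circ=\mathbb E\,W_i,\qquad1-U_i^\circ=h_i(0).$$

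**Lemma 4.10.** *Let $Y$ have density $y^mh(y)$ on $(0,\infty)$, where $m\ge0$ is an integer and $h$ is log-concave. If $m\ge1$, then $\mathbb E[Y]\,\mathbb E[1/Y]\le1+1/m$. If $m=0$ and $h$ extends continuously to $0$, then $h(0)\,\mathbb E[Y]\le1$.*

We also use Prékopa's theorem [21]: if a random vector has a log-concave density, then so does every nonconstant real affine function of it.

*Proof of Theorem 4.8.* **The fixed point.** Lemma 4.7 gives $U_i^*\le1$, so $g_i^*\le1$. Since $Q_i^*=\sum_kX_k^*D_{ik}A^*_{ik}$ and $1+Q_i^*-A^*_{ik}=T^*_{ik}/N_k$, we have
$$g_i^*=\sum_kX_k^*D_{ik}\frac{T^*_{ik}}{N_k}\ge0,\qquad X_k^*L_k(\mathbf 1+\mathbf Q^*)=N_k+\sum_{i\ge1}X_k^*D_{ik}\frac{T_{ik}^*}{N_k}.$$
The last sum lies in $[0,1]$, because $X_k^*D_{ik}\le U_i^*\le1$ and $\sum_iT^*_{ik}=N_k$. This proves (12).

**The exact network.** The density of $\mathbf W$ is log-concave, hence so is $h_i$. Lemma 4.9, and Lemma 4.10 with $m=0$, give
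$$0\le(1-U_i^\circ)(1+Q_i^\circ)\le1,$$
that is, $0\le g_i^\circ\le1$.

Next let $Y=L_k(\mathbf W)$. By Lemma 4.9,
$$X_k^\circ L_k(\mathbf 1+\mathbf Q^\circ)=N_k\,\mathbb E[1/Y]\,\mathbb E[Y].$$
Jensen's inequality gives the lower bound in (12). For the upper bound, consider the log-concave density proportional to $e^{-\sum_iw_i}\prod_{l\ne k}L_l(\mathbf w)^{N_l}$. Under it, $L_k$ has a log-concave density $h$. The density of $Y$ is then proportional to $y^{N_k}h(y)$, and Lemma 4.10 applies with $m=N_k$.

**The total gap.** In both cases, (3) and (12) give
$$\sum_{i\ge1}g_i=\sum_{i\ge1}U_i(1+Q_i)+\sum_kD_{0k}X_k-N=\sum_k\big(X_kL_k(\mathbf 1+\mathbf Q)-N_k\big)\le K.\qquad∎$$

**Remark.** The bound on the total gap does not depend on the number of stations. Each class contributes at most one unit, however many stations it visits.

### 4.3 Convergence analysis of the throughput gap

**Theorem 4.11** (bound on the throughput gap). *Every standard network satisfies*
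$$\Gamma\le\min\{2M,4K\}.$$
*Consequently, for $t$ as in Corollary 4.4 and every class $k$,*
$$\Big|\log\frac{X^{(t)}_k}{X_k^\circ}\Big|\le\epsilon+\sqrt{\frac{\min\{2M,4K\}}{N_k}} .$$

*Proof.* Put $\mathbf w^*=\mathbf 1+\mathbf Q^*$ and $\mathbf w^\circ=\mathbf 1+\mathbf Q^\circ$. The lower bounds in (12) give
$$\begin{aligned}\Gamma+2N&=\sum_k\Big(X_k^*\frac{N_k}{X_k^\circ}+X_k^\circ\frac{N_k}{X_k^*}\Big)\le\sum_k\big(X_k^*L_k(\mathbf w^\circ)+X_k^\circ L_k(\mathbf w^*)\big)\\&=\sum_kD_{0k}(X_k^*+X_k^\circ)+\sum_{i\ge1}(U_i^*w_i^\circ+U_i^\circ w_i^*).\end{aligned}$$
Subtracting (3) for both solutions, we obtain
$$\Gamma\le\sum_{i\ge1}\big(2-(1-U_i^*)w_i^\circ-(1-U_i^\circ)w_i^*\big).$$
By (13), the two subtracted terms are nonnegative. Their product is $(1-g_i^*)(1-g_i^\circ)$. Their sum is therefore at least
$$2\sqrt{(1-g_i^*)(1-g_i^\circ)}\ge2-2\max\{g_i^*,g_i^\circ\}.$$
Thus $\Gamma\le2\sum_i\max\{g_i^*,g_i^\circ\}$, which by (13) is at most $2M$ and at most $4K$.

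The second claim follows from $(\log r)^2\le r+1/r-2$ with $r=X_k^*/X_k^\circ$, together with Corollary 4.4. ∎

**Remark.** For a fixed number of classes, the relative throughput error of a class tends to zero as its own population grows. This holds uniformly in the demands, the number of stations and the other populations.

## 5 Analysis of examples

We test the bounds on three standard networks that can be solved by hand.

### 5.1 Evaluation of the iteration bound

Take one class, two queues with demand $1$, and no delay. Start with all customers at the first queue. The update is $T_{11}\mapsto(N+(N-1)T_{11})/(N+1)$, with fixed point $N/2$. Hence
$$\frac{T_{21}^{(t)}}{T^*_{21}}=1-\Big(\frac{N-1}{N+1}\Big)^t .$$
An $\epsilon$-approximation requires $\big(\frac{N-1}{N+1}\big)^t\le\epsilon$, and so $t\ge\frac{N-1}2\log\frac1\epsilon$. For $\epsilon\le1/N$, this matches the bound $\mathcal O(N\log(N/\epsilon))$ up to a constant.

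### 5.2 Evaluation of the throughput gap

Take one class of $n$ customers, one queue with demand $1$, and delay demand $n$. Put $y=1-X^*$. Then $Q^*=ny$ by (3), and (6) becomes $(n-1)y^2+2y=1$. Therefore
$$1-X^*=\frac1{1+\sqrt n},\qquad1-X^\circ=\frac{n^n/n!}{\sum_{j=0}^nn^j/j!}\sim\sqrt{\frac2{\pi n}} .$$
The last estimate follows from Stirling's formula and the central limit theorem for the Poisson law.

Now take $m$ independent copies, so that $M=K=m$. As $n\to\infty$,
$$\Gamma\to m\big(1-\sqrt{2/\pi}\big)^2>m/25 .$$
So the bound on $\Gamma$ is optimal up to a constant, and the power $N_k^{-1/2}$ cannot be improved.

### 5.3 Evaluation for a small class

No universal constant bounds the throughput ratio of a small class. Take $m$ classes of $n$ customers each, with no delay. Each class has demand $1$ at its own queue and demand $1/m$ at a shared hub. Add a class $p$ with a single customer, who visits only the hub and has demand $1$ there.

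By uniqueness, the fixed point is symmetric. Let $nx$ be the hub entry of each large class. Equation (6) gives
$$mx\big(1+(n-1)(1-x)\big)=(1-x)(2+mnx-x),$$
which simplifies to $mx^2=(1-x)(2-x)$. Hence $x\le\sqrt{2/m}$ and
$$1/X_p^*=1+mnx\le1+n\sqrt{2m}.$$

By (2), $1/X_p^\circ=1+\mathbb E J$, where $J$ is the hub population in the network without class $p$. Also by (2), $\Pr(J=j)$ is proportional to the probability that $j$ balls, thrown uniformly into $m$ bins, leave at most $n$ balls in every bin. This probability is zero for $j>mn$. For $j=\lfloor smn\rfloor$ with fixed $s<1$, it tends to one as $n\to\infty$. Dominated convergence gives $\mathbb EJ\sim mn/2$, and so
$$\liminf_{n\to\infty}X_p^*/X_p^\circ\ge\sqrt{m/8}.$$

## 6 Conclusion

We have shown that the multiclass Bard–Schweitzer equations have a unique solution, and that the usual iteration converges to it geometrically from every start. The proof treats the queue lengths as a semi-relaxed transport matrix. A bound on the marginal constraint gap then gave an error bound for the throughputs in single-server networks with delays. That bound makes no claim about individual queue lengths. The convergence of Linearizer, and of the heuristics for priorities and for class-dependent first-come-first-served service, is not settled here.

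# Supplementary

**Section A** proves the lemmas for Theorem 4.3, **Section B** proves Corollary 4.4, and **Section C** proves the lemmas for Theorem 4.8.

## A Proofs of the lemmas for Theorem 4.3

*Proof of Lemma 4.5.* Since $T^*_{ik}=X_k^*D_{ik}f_i(A_{ik}^*)$, we have $D_{ik}f_i(A_{ik}(\mathbf T))=T^*_{ik}s_{ik}/X_k^*$. Substituting this into (6) gives the two identities.

Column $k$ sums to $N_k$ in both $\mathbf T^*$ and $F(\mathbf T)$. Using $\log\sigma_k\le\sigma_k-1$, we get
$$\sum_i\mathrm{kl}(T^*_{ik},F(\mathbf T)_{ik})=N_k\log\sigma_k-\sum_iT_{ik}^*\log s_{ik}\le\sum_iT_{ik}^*(s_{ik}-1-\log s_{ik}).$$
The term $i=0$ vanishes because $s_{0k}=1$.

Finally, (7) gives $1\le f_i(a')/f_i(a)\le a'/a$ whenever $a\le a'$. This implies the last statement. ∎

*Proof of Lemma 4.6.* Let $I$ be the interval with endpoints $a$ and $b$. For every $c\ge0$, direct integration gives
$$\mathrm{kl}(c+a,c+b)=\int_I\frac{|a-y|}{c+y}\,dy .$$
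For $0<y\le\tau$ we have $\frac1{\eta+y}\le\frac\tau{\tau+\eta}\cdot\frac1y$. Comparing the cases $c=\eta$ and $c=0$ proves the lemma. ∎

*Proof of Lemma 4.7.* If $Q_i^*=0$, the sum is zero. Otherwise, $T_{ik}^*\le N_k$ gives $A^*_{ik}=1+Q_i^*-T_{ik}^*/N_k\ge Q_i^*$. Hence $\sum_kT_{ik}^*/A^*_{ik}\le\sum_kT_{ik}^*/Q_i^*=1$. ∎

## B Proof of Corollary 4.4

**Bound on the first iterate.** By (5) and Lemma 4.5, $s_{ik}$ and $\sigma_k$ lie in $[1/N,N]$ for every $\mathbf T\in\mathcal T$. Thus $T^*_{ik}\le N^2T_{ik}^{(1)}$ under either schedule, and
$$\mathrm{KL}(\mathbf T^*,\mathbf T^{(1)})\le2N\log N\le2N^2.$$
Since $1/(1-\rho)\le N$, Theorem 4.3 gives $\mathrm{KL}(\mathbf T^*,\mathbf T^{(t)})\le2N^3\rho^{t-1}$ for all $t\ge1$.

**Bound on the ratios.** Let $t$ be as in the corollary and fix $k$. Column $k$ of $\mathbf T^{(t)}$ is column $k$ of $F(\mathbf T)$, for a matrix $\mathbf T$ whose columns come from $\mathbf T^{(t-1)}$ and $\mathbf T^{(t)}$. Using $\rho\le e^{-(1-\rho)}$,
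$$\mathrm{KL}(\mathbf T^*,\mathbf T)\le4N^3\rho^{t-2}\le4N^3\Big(\frac\epsilon{4N}\Big)^3\le\frac{\epsilon^2}{12}.$$

Put $x=\log(A_{ik}(\mathbf T)/A^*_{ik})$. By (10) and $A^*_{ik}\ge1$,
$$e^x-1-x\le\epsilon^2/12.$$
The left side is at least $1/e$ for $x\le-1$, and at least $x^2/2+x^3/6\ge x^2/3$ for $x\ge-1$. Hence $|x|\le\epsilon/2$.

By Lemma 4.5, $|\log s_{ik}|\le\epsilon/2$ for all $i$. Since $\sigma_k$ is an average of the $s_{ik}$, also $|\log\sigma_k|\le\epsilon/2$. The two identities of Lemma 4.5 now give the claim. ∎

## C Proofs of the lemmas for Theorem 4.8

*Proof of Lemma 4.9.* Substitute $n_i!=\int_0^\infty w_i^{n_i}e^{-w_i}dw_i$ in (2), and sum over states with the multinomial theorem. This gives
$$G(\mathbf N)=\int_{\mathbb R_+^M}e^{-\sum_iw_i}\prod_k\frac{L_k(\mathbf w)^{N_k}}{N_k!}\,d\mathbf w .$$
Replacing $\mathbf N$ by $\mathbf N-\mathbf e_k$ multiplies the integrand by $N_k/L_k(\mathbf w)$. This proves the first identity.

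Multiplying the integrand by $w_i$ replaces $n_i!$ by $(n_i+1)!$ in (2). This proves the second.

The density of $W_i$ has the form $h_i(y)=e^{-y}P_i(y)$ for a polynomial $P_i$. We have
$$\frac{\partial}{\partial w_i}\prod_kL_k^{N_k}=\Big(\sum_k\frac{N_kD_{ik}}{L_k}\Big)\prod_kL_k^{N_k}.$$
The first identity and an integration by parts therefore give
$$U_i^\circ=\int_0^\infty e^{-y}P_i'(y)\,dy=1-P_i(0)=1-h_i(0).\qquad∎$$

*Proof of Lemma 4.10.* The density $p(y)=y^mh(y)$ is log-concave, so $\mathbb E Y$ is finite. Put
$$\lambda=\frac{m+1}{\mathbb EY},\qquad\gamma(y)=\frac{\lambda^{m+1}y^me^{-\lambda y}}{m!}.$$
The densities $p$ and $\gamma$ have the same mean. Hence $p-\gamma$ integrates to zero against every affine function. If $p=\gamma$ almost everywhere, both claims hold with equality.

Otherwise, the set $\{p>\gamma\}$ has positive measure. It is an interval, because $\log(p/\gamma)$ is concave. Let $a<b$ be its endpoints. It cannot be all of $(0,\infty)$, since both densities have mass one.

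If $a=0$, then $(b-y)(p-\gamma)$ is nonnegative with positive integral, which is impossible. If $b=\infty$, the same argument applies to $(y-a)(p-\gamma)$. Thus $0<a<b<\infty$, and $p\le\gamma$ on $(0,a)$.

For $m=0$, this gives $h(0)\le\lambda=1/\mathbb EY$.

For $m\ge1$, it shows that $\mathbb E[1/Y]$ is finite. Moreover, $(y-a)(y-b)(p-\gamma)\le0$ everywhere, so
$$0\ge\int_0^\infty\frac{(y-a)(y-b)}y\,(p-\gamma)\,dy=ab\int_0^\infty\frac{p-\gamma}y\,dy .$$
Therefore
$$\mathbb E[1/Y]\le\int_0^\infty\frac{\gamma(y)}y\,dy=\frac\lambda m=\frac{1+1/m}{\mathbb EY}.\qquad∎$$
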